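# A short proof of the coverage theorem for Tchebychev weight space decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perini, Helfrich, Halffmann, Boland and Ruzika showed that the weight set of the weighted Tchebychev utility function is covered by simplices built from maximal local nadir points and their contributing images. We give a short, self-contained proof in their setting: the nondominated set is finite, the reference point lies strictly below it, and boundary weights are represented by dummy images at infinity. After taking reciprocals of the objective values, the proof consists of repeating one explicit ratio test. It uses no star-shapedness, compactness or perturbation argument. It holds for any number of objectives, allows arbitrary ties between images, and describes each weight set component exactly.

**Key words:** multiobjective optimization, Tchebychev scalarization, weight space decomposition, local nadir point, ratio test

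## 1. Introduction

A weight space decomposition assigns to each nondominated (ND) image of a multiobjective problem the weights for which that image is optimal. For the weighted Tchebychev utility function, these *weight set components* are in general not convex. When images share an objective value, the components can overlap and can have lower-dimensional parts.

Perini et al. (2022) compute the components from the maximal *local nadir points* (LNPs) produced by a box-based algorithm. The main structural result behind their method is a coverage theorem (their Theorem 5): every weight lies in a simplex determined by a maximal LNP and an ordered choice of one contributing image per objective.

This paper makes the following contributions, for a finite ND set with positive objective values.

1. We prove the coverage theorem by an elementary ratio test. Once the dummy images are placed at infinity, boundary weights need no separate treatment.
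2. We state the theorem for each component separately and include the reverse inclusion. It therefore also accounts for overlaps and lower-dimensional parts.
3. We give a brief proof of their other new theorem (Theorem 4), which says that their update procedure keeps the contributing sets complete.

Section 1.1 discusses earlier work and Section 2 fixes the definitions. Section 3 presents the ratio test, and Section 4 proves coverage. Section 5 concludes. The update procedure is treated in the Appendix.

### 1.1. Related Work

The only earlier proof of the coverage theorem that we know is that of Perini et al. (2022). It extends a segment from the kernel weight of a component until the segment leaves the component, and then repeats this inside intersections of components. It relies on star-shapedness results of Helfrich et al. (2023), on a lemma with six conclusions proved by compactness and perturbation, and on a construction that maintains a family of index sets and establishes four properties. We keep two of its ideas: extending segments, and filling up a short list of images at a maximal LNP. Our simplification is that the extension is given by a formula, and that a single chain of inequalities replaces the bookkeeping. No geometric property of the components is used.

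Maximal LNPs are the local upper bounds of Klamroth et al. (2015), who also use dummy points and defining points (our *witnesses*). Reciprocal objective values already occur in the definition of the kernel weight. Emmerich (2026) computes the integral R2 indicator by dividing a weight by a Tchebychev value, which leads to boxes with reciprocal corners. Our Lemma 1 is the same change of variables.

Madden and McGuire (2015) study simplices spanned by successive componentwise maxima. For generic point sets, they show that these simplices realize the barycentric subdivision of the Scarf complex on a staircase hypersurface. Their genericity assumption excludes ties that are allowed here. Our proof of the reverse inclusion is the sandwich argument of their Lemma 5.4. The ratio test is modeled on the familiar step-length rule of linear programming. None of our proofs depends on a cited result.

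## 2. Preliminaries

Consider a minimization problem with $p\ge2$ objectives and ND set $Y_N$. We write $u\leqq v$ if $u_i\le v_i$ for all $i$, and $u<v$ if $u_i<v_i$ for all $i$.

**Assumption 1.** *The set $Y_N$ is finite and nonempty, the reference point is the origin, and $y>0$ for all $y\in Y_N$.*

Let $\Lambda:=\{\lambda\in\mathbb R^p:\lambda\geqq0,\ \sum_i\lambda_i=1\}$ and $\|y\|^\lambda_\infty:=\max_i\lambda_iy_i$. The *weight set component* of $y\in Y_N$ is
$$\Lambda(y):=\{\lambda\in\Lambda:\|y\|_\infty^\lambda\le\|z\|_\infty^\lambda\text{ for all }z\in Y_N\}.$$
Every weight belongs to at least one component.

### 2.1. Boundary Weights

Fix $M$ larger than every entry of every ND image, where $M=\infty$ is allowed. The *dummy image* $y^{b(i)}$ has entry $M$ in position $i$ and zeros elsewhere. Let
$$Z:=Y_N\cup\{y^{b(1)},\dots,y^{b(p)}\}.$$
We use the conventions $1/0=\infty$ and $1/\infty=0$, and for $y\in Y_N$ we put
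$$\Lambda_M(y):=\{\lambda\in\Lambda(y):\lambda_i\ge\|y\|_\infty^\lambda/M\text{ for all }i\}.$$
For finite $M$, this is the component of $y$ when the dummy images also compete for optimality. For $M=\infty$, it is $\Lambda(y)$. The latter case is the limit $M\to\infty$ by which Perini et al. (2022, Section 7.2) represent boundary weights. We treat both cases at once.

### 2.2. Local Nadir Points and Weights

**Definition 1.** The *LNP* $y^N(z^1,\dots,z^r)$ of $z^1,\dots,z^r\in Z$ is their componentwise maximum. An LNP $n$ is *weakly ND* if no $z\in Z$ satisfies $z<n$. Its *complete contributing sets* are
$$C^j(n):=\{z\in Z:z\leqq n,\ z_j=n_j\},\qquad j=1,\dots,p.$$
A weakly ND LNP $n$ is *maximal* if each objective $j$ has a *witness*, that is, some $z\in Z$ with $z_j=n_j$ and $z_i<n_i$ for all $i\ne j$.

These notions depend only on the order of the entries, so the value of $M$ does not affect them. For finite $M$, a witness for $j$ strictly dominates $n+e_j$, where $e_j$ is the $j$th unit vector. Hence the maximal LNPs that we construct are also maximal in the sense of Perini et al. (2022, Definition 6).

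For $u\in[0,\infty]^p$, write $u^*:=(1/u_1,\dots,1/u_p)$.

**Definition 2.** If $u^*$ is finite and nonzero, the *kernel weight* of $u$ is $\lambda(u):=u^*/\sum_iu_i^*$. The kernel weight of $y^N(z^1,\dots,z^r)$ is the *local nadir weight* $\lambda^N(z^1,\dots,z^r)$.

**Definition 3.** For a maximal LNP $n$, the family $\mathcal P(n)$ consists of the possibly degenerate simplices
$$S(z^1,\dots,z^p):=\operatorname{conv}\{\lambda^N(z^1),\lambda^N(z^1,z^2),\dots,\lambda^N(z^1,\dots,z^p)\},$$
where $z^1\in Y_N$ and, for some permutation $\sigma$ of $\{1,\dots,p\}$, we have $z^r\in C^{\sigma(r)}(n)$ for all $r$.

The condition $z^1\in Y_N$ is needed because a dummy image has no kernel weight. It also ensures that all vertices are defined, since each $y^N(z^1,\dots,z^r)$ is then positive and has the finite entry $z^1_{\sigma(1)}$ in position $\sigma(1)$.

## 3. The Ratio Test and Maximal LNPs

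Taking reciprocals reverses the componentwise order and turns maxima into minima. Weak nondominance becomes the following condition.

**Definition 4.** A vector $w\in\mathbb R^p$ is *free* if no $z\in Z$ satisfies $z^*>w$.

If $w$ is free, then so is every $w'\in\mathbb R^p$ with $w'\geqq w$. The first lemma restates optimality in these terms.

**Lemma 1.** *Let $y\in Y_N$ and $\lambda\in\Lambda$. Then $\lambda\in\Lambda_M(y)$ if and only if some positive multiple $w$ of $\lambda$ is free and satisfies $w\leqq y^*$.*

*Proof.* Write $w=\lambda/v$ with $v>0$. The inequality $w\leqq y^*$ says that $\|y\|^\lambda_\infty\le v$. Freeness says that $v\le\|z\|^\lambda_\infty$ for all $z\in Y_N$ and, because of the dummy images, that $\lambda_i\ge v/M$ for all $i$. Together these force $v=\|y\|^\lambda_\infty$, which is positive. For this $v$, they are the definition of $\Lambda_M(y)$. □

The next lemma computes how far a free vector can be lowered in a given direction.

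**Lemma 2 (ratio test).** *Let $w$ be free, and let $d\in\mathbb R^p$ satisfy $d\geqq0$ and $d\ne0$. There are $t\ge0$ and $z\in Z$ such that $w':=w-td$ is free, $z^*\geqq w'$, and $z^*_i>w'_i$ whenever $d_i=0$.*

*Proof.* Call $z\in Z$ *eligible* if $z_i^*>w_i$ whenever $d_i=0$. Any dummy image $y^{b(j)}$ with $d_j>0$ is eligible. For eligible $z$, put
$$t(z):=\max_{j:\,d_j>0}\frac{w_j-z_j^*}{d_j}<\infty .$$
For every real $t$ and every $z\in Z$,
$$z^*>w-td\quad\Longleftrightarrow\quad z\text{ is eligible and }t>t(z).\tag{1}$$
Since $w$ is free, (1) gives $t(z)\ge0$ for every eligible $z$. Choose an eligible $z$ with smallest $t(z)$ and set $t:=t(z)$. Then $w'$ is free by (1). Where $d_j>0$, the definition of $t(z)$ gives $z_j^*\ge w_j'$. Where $d_i=0$, eligibility gives $z_i^*>w_i=w_i'$. □

**Lemma 3.** *For every free $w$ there is a maximal LNP $n$ with $n^*\leqq w$.*

*Proof.* Starting from $w$, apply Lemma 2 with $d=e_1,\dots,e_p$ in turn. This gives images $z^1,\dots,z^p$ and a final free vector $x\leqq w$. After step $j$, the vector $(z^j)^*$ is at least the current vector and exceeds it in every position other than $j$. By freeness, the two agree in position $j$. Later steps only lower other positions, so the same relations hold with $x$. Thus $x=n^*$ for $n:=y^N(z^1,\dots,z^p)$, and $z^j$ is a witness for $j$. Since $x$ is free, $n$ is weakly ND. □

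## 4. Proof of Coverage

**Theorem 1.** *Let Assumption 1 hold, let $M$ be finite or infinite, and let $y\in Y_N$.*

*(a) For every $\lambda\in\Lambda_M(y)$, there are a maximal LNP $n$, a permutation $\sigma$, and distinct images $z^r\in C^{\sigma(r)}(n)$, $r=1,\dots,p$, such that $z^1=y$ and*
$$\lambda\in S(z^1,\dots,z^p)\in\mathcal P(n).$$

*(b) For every maximal LNP $n$, each simplex of Definition 3 with $z^1=y$ is contained in $\Lambda_M(y)$.*

*In particular, for $M=\infty$, every $\lambda\in\Lambda$ lies in a member of $\mathcal P(n)$ for some maximal LNP $n$.*

*Proof.* For a list $z^1=y,z^2,\dots$ in $Z$, let $m^r$ be the componentwise minimum of $(z^1)^*,\dots,(z^r)^*$. This vector is finite and equals $y^N(z^1,\dots,z^r)^*$.

(a) By Lemma 1, $\lambda$ has a free positive multiple $w^1\leqq y^*=m^1$. Suppose that $z^1,\dots,z^r$ and a free vector $w^r\leqq m^r$ have been found. If $w^r=m^r$, stop. Otherwise, apply Lemma 2 to $w^r$ with $d=m^r-w^r$. We obtain $t_r\ge0$, an image $z^{r+1}$, and a free vector $w^{r+1}=w^r-t_r(m^r-w^r)$. Since $w^{r+1}\leqq w^r$ and $w^{r+1}\leqq(z^{r+1})^*$, we again have $w^{r+1}\leqq m^{r+1}$. Moreover,
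$$w^r=\frac{t_r\,m^r+w^{r+1}}{1+t_r}.\tag{2}$$

Consider any stage $R$ that this process reaches. By Lemma 3, there is a maximal LNP $n$ with $n^*\leqq w^R\leqq m^R$. For $r\le R$ we have $z^r\leqq n$ but not $z^r<n$, so $z^r\in C^{\sigma(r)}(n)$ for some objective $\sigma(r)$.

These objectives are distinct. Indeed, let $r<s\le R$ and $i=\sigma(r)$. Then
$$n_i^*\le w_i^{s-1}\le m_i^{s-1}\le (z^r)^*_i=n_i^*.\tag{3}$$
So the direction $m^{s-1}-w^{s-1}$ vanishes in position $i$. Lemma 2 gives $(z^s)^*_i>w^s_i\ge n^*_i$, and hence $\sigma(s)\ne i$.

It follows that the process stops at some stage $R\le p$. Take $n$ and $\sigma$ for this stage. Extend $\sigma$ to a permutation, and for $r>R$ let $z^r$ be a witness of $n$ for objective $\sigma(r)$. All $p$ images are distinct, because $z^s_{\sigma(r)}<n_{\sigma(r)}=z^r_{\sigma(r)}$ whenever $r<s$.

Since $w^R=m^R$, equation (2) gives $w^1\in\operatorname{conv}\{m^1,\dots,m^R\}$. After rescaling, $\lambda$ is a nonnegative combination of $\lambda^N(z^1),\dots,\lambda^N(z^1,\dots,z^R)$. All these weights, and $\lambda$ itself, have entries summing to one, so the combination is convex. Hence $\lambda\in S(z^1,\dots,z^p)$.

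(b) A weight in $S(y,z^2,\dots,z^p)$ has a positive multiple $w\in\operatorname{conv}\{m^1,\dots,m^p\}$. Each $m^r$ lies between $n^*$ and $y^*$, so $n^*\leqq w\leqq y^*$. Since $n^*$ is free, so is $w$, and Lemma 1 applies.

The final assertion follows from (a), because the sets $\Lambda_\infty(y)=\Lambda(y)$ cover $\Lambda$. □

The final assertion is Theorem 5 of Perini et al. (2022). Their limiting convention is necessary for that statement: for finite $M$ all local nadir weights are positive, so no simplex meets the boundary of $\Lambda$. In that case, Theorem 1 shows that the covered set is exactly $\bigcup_{y\in Y_N}\Lambda_M(y)$.

**Example 1.** In the running example of Perini et al. (2022), $Y_N$ consists of $(2,2,2)$ and the six permutations of $(1,2,3)$. Take $M=\infty$, $y=(1,2,3)$ and $\lambda=(5,6,4)/15$. This weight lies on a one-dimensional part of $\Lambda(y)$, which they call a whisker.

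Here $w^1=(5/12,1/2,1/3)$ and $d=(7/12,0,0)$. The eligible images are $(3,1,2)$ and $y^{b(1)}$, with ratios $1/7$ and $5/7$. Thus $z^2=(3,1,2)$ and $w^2=(1/3,1/2,1/3)=m^2$, and the process stops. We obtain $n=(3,2,3)$, and we may take $(\sigma(1),\sigma(2),\sigma(3))=(2,1,3)$ with the witness $z^3=(2,1,3)$. Rescaling (2) gives
$$\lambda=\tfrac{11}{60}\,\lambda(y)+\tfrac{49}{60}\,\lambda(n).\qquad\square$$

## 5. Conclusions

In reciprocal coordinates, coverage follows from the ratio test and the inequalities (3). The latter both bound the number of steps and supply the permutation. Star-shapedness of $\Lambda(y)$, an ingredient of the earlier proof, now follows from Theorem 1, because $\Lambda(y)$ is a union of simplices that all contain $\lambda(y)$.

The proof is also an algorithm. Given $Y_N$ and a weight, at most $p-1$ ratio tests build the list of images, and $p$ more find the maximal LNP. A covering simplex is therefore found in $O(p^2(|Y_N|+p))$ arithmetic operations, without enumerating the maximal LNPs.

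## 6. Appendix: Complete Contributing Sets

Theorem 1 uses complete contributing sets. Perini et al. (2022, Algorithm 2) maintain them by extending the update of Klamroth et al. (2015).

Let $\bar Y\subseteq Z$ be the set of images known so far, including the dummy images. Let $\bar N$ be its set of maximal LNPs, with stored contributing sets $\bar C^j(n)$. When a new image $\bar y\in Y_N\setminus\bar Y$ is found, each $n\in\bar N$ is treated as follows.

1. If $\bar y<n$ fails, then $n$ is kept. The output set $C^j(n)$ is $\bar C^j(n)$, with $\bar y$ added if $\bar y\leqq n$ and $\bar y_j=n_j$.
2. If $\bar y<n$, then $n$ is removed. For each $j$ that passes a redundancy test, the point $n'$ obtained from $n$ by replacing $n_j$ with $\bar y_j$ is added, with
$$C^j(n'):=\{\bar y\}\cup\Big\{z\in\textstyle\bigcup_k\bar C^k(n):z\leqq n',\ z_j=\bar y_j\Big\},$$
$$C^k(n'):=\{z\in\bar C^k(n):z_j\le\bar y_j\}\qquad(k\ne j).$$

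The form of the redundancy test plays no role below. The original pseudocode also excludes $\bar y=n$ in rule 1 and $z=n'$ in rule 2. Neither equality can occur, since no element of $Z$ dominates another.

**Theorem 2** (Perini et al. 2022, Theorem 4). *If the input contributing sets are complete with respect to $\bar Y$, then the output contributing sets are complete with respect to $\bar Y\cup\{\bar y\}$.*

*Proof.* For a point that is kept, the only possible new contributor is $\bar y$, and rule 1 tests it against the definition.

Now let $n'$ arise from $n$ and $j$ by rule 2. Since $\bar y<n$, the image $\bar y$ contributes to $n'$ in objective $j$ and in no other. An image $z\in\bar Y$ satisfies $z\leqq n'$ exactly when $z\leqq n$ and $z_j\le\bar y_j$. As $n'_k=n_k$ for $k\ne j$, this shows that $C^k(n')$ is complete. Finally, every such $z$ lies in some $\bar C^k(n)$, because $n$ is weakly ND with respect to $\bar Y$. So the formula for $C^j(n')$ omits no contributor. □
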